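# Geometric Wasserstein DRO on Convex Losses: Arbitrary Dynamics and a √n Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Wasserstein DRO (GDRO) reweights the training samples by a gradient flow on a graph, stopped at time $T$, and then takes a gradient step on the weighted loss. Its known convergence bound contains an error term that does not decay during training. We determine how far this can be improved for convex losses. Fix any neighborhood size $k$, entropy weight $\beta>0$ and time $T>0$. We show that on suitable least-squares datasets, with their own $k$-nearest neighbor graphs, the GDRO update approximates any continuous vector field on a ball, up to a positive factor. In particular, training can circle forever at a positive distance from the robust optimum of every radius. We then find how much regularization prevents non-convergence. For $n$ smooth convex losses whose standard deviation is at most $\Delta$ on a compact convex parameter set, projected GDRO converges to a fixed point on every graph and for every $T$ once $\beta\ge C\sqrt n\,\Delta$. A strongly convex example with two parameters shows that this uniform threshold is optimal up to the absolute constant $C$.

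## 1 Introduction

Distributionally robust optimization (DRO) guards against distributional shifts by minimizing the largest risk over an uncertainty set. A maximum of convex functions is convex, so with convex losses the training problem stays convex however complicated the set is.

Liu, Wu, Li and Cui [1] proposed an uncertainty set adapted to the data manifold, namely a ball in a transport distance on the $k$-nearest neighbor (kNN) graph. Their algorithm, GDRO, replaces the maximization over this ball by a gradient flow of duration $T$. Its convergence bound [1, Theorem 3.3] is the sum of a term that decays with the number of training steps and a constant error floor due to the inexact maximization. The bound leaves open whether the floor is real. One might hope that stopping the flow merely selects another uncertainty set, whose convex robust risk the algorithm then minimizes.

This hope fails because of the way weight travels along the graph. Suppose that one sample connects two clusters. When its loss is low it blocks transport between them, and when its loss is higher it lets weight through. A sample with almost no weight thus controls a constant fraction of the total, as the gate of a transistor controls a current. A collection of such gates acts as a neural network whose output is the training update.

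In this work, we prove that this network is universal, so that GDRO on linear regression can follow any vector field (section 3.2). The proof rests on a general criterion for maps that are neither monotone nor gradients. We then show that $\beta\asymp\sqrt n\,\Delta$ is the threshold for convergence on all graphs and at all stopping times (section 3.3). Above this threshold, the reweighting changes the risk only at the scale of sampling error (section 3.4). All proofs are in the Appendix.

## 2 Preliminaries on Geometric Wasserstein DRO

**Notations.** The samples are the $n$ vertices of a graph $G_0$ with symmetric weights $w_{ij}\ge0$. The kNN graph joins two samples with weight one if either is among the $k$ nearest neighbors of the other in covariate space. We write $\ell(\theta)\in\mathbb R^n$ for the vector of losses, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{sd}(\ell)=n^{-1/2}\|\ell-\mathrm{mean}(\ell)\mathbf 1\|$.

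**Robust risk.** Let $\mathcal U_\epsilon$ be the closure of the Geometric Wasserstein ball $\{p:\mathcal{GW}^2(\mathbf 1/n,p)\le\epsilon\}$ of [1]. The robust risk is
$$F_\epsilon(\theta)=\max_{p\in\mathcal U_\epsilon}\mathcal R(\theta,p),\qquad \mathcal R(\theta,p)=\sum_ip_i\ell_i(\theta)-\beta\sum_ip_i\log p_i .$$
Up to normalization, $\mathcal{GW}^2$ is the infimum of $\int_0^1\sum_{i,j}J_{ij}^2/(w_{ij}p_i)\,dt$ over paths driven by fluxes $J_{ij}\ge0$ from $i$ to $j$. The integrand is jointly convex. Hence $\mathcal U_\epsilon$ is convex, contains $\mathbf 1/n$, and is invariant under graph automorphisms. We need nothing else about it.

**Algorithm.** Given $\ell\in\mathbb R^n$, the flow of [1, Equation 5], written for $\rho=np$, is
$$\dot\rho_i=\sum_jw_{ij}\big[\rho_j(\phi_i-\phi_j)_+-\rho_i(\phi_j-\phi_i)_+\big],\qquad \phi=\ell-\beta\log\rho,\qquad\rho(0)=\mathbf 1. \tag{1}$$
The *weight map* is $P(\ell)=\rho(T)/n$. GDRO iterates
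$$\theta^{(j+1)}=\theta^{(j)}-\alpha\, g(\theta^{(j)}),\qquad g(\theta)=\sum_iP_i(\ell(\theta))\nabla\ell_i(\theta). \tag{2}$$
In *projected* GDRO, each step is followed by projection onto the parameter set $\Theta$.

**Basic properties.** Three facts follow directly from (1).

- **(P1)** Connected components evolve independently. The map $P$ is unchanged by adding a constant to $\ell$, or by replacing $(\ell,\beta,T)$ with $(\ell/\beta,1,\beta T)$.
- **(P2)** A vertex maximizing $\phi$ has no outflow, and a vertex minimizing it has no inflow. Hence $\min\ell\le\phi_i(t)\le\max\ell$. The solution is therefore global, positive, unique and $C^1$, and $P$ is continuous.
- **(P3)** $\frac{d}{dt}\sum_i(\rho_i\ell_i-\beta\rho_i\log\rho_i)=I$, where $I=\sum_{i,j}w_{ij}\rho_i(\phi_j-\phi_i)_+^2$.

## 3 Main Results

We first introduce the graph behind both lower bounds. We then state the universality results and the convergence threshold, and compare them with conventional DRO.

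### 3.1 The Gate Graph and Its Response

**Definition 3.1** (Gate Graph). *The graph $\Gamma_k$ has vertex classes $S_1,S_2,S_3$ of sizes $k,1,k$. Its edges have weight one and form two cliques, on $S_1\cup S_2$ and on $S_2\cup S_3$. For $\zeta\in\mathbb R^2$, let $E(\zeta)$ be the loss vector whose values on the three classes are*
$$\zeta_1-\zeta_2,\qquad-\zeta_1,\qquad\zeta_1+\zeta_2 .$$
*Take $\beta=1$, and let $\pi_i$ be the total weight of $S_i$ under $P(E(\zeta))$. The response of the gate is*
$$Q(\zeta)=E^\top P(E(\zeta))=(1-2\pi_2,\ \pi_3-\pi_1).$$

**Lemma 3.1** (Failure of Monotonicity and Integrability). *For all $k\ge1$ and $T>0$, the map $Q$ is not a gradient. For $z=(20,1)$, the quantity $\langle z,Q(b+\lambda z)-Q(b)\rangle$ takes both signs as $b\in\mathbb R^2$ and $\lambda>0$ vary.*

### 3.2 Universality of the Training Dynamics

These two failures alone imply universality.

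**Theorem 3.1** (Universality Criterion). *Let $Q:\mathbb R^m\to\mathbb R^m$ be bounded, continuous and not a gradient. Let $U\subseteq\mathbb R^m$ be open, and suppose that $\langle z,Q(b+\lambda z)-Q(b)\rangle$ takes both signs over $z\in U$, $b\in\mathbb R^m$ and $\lambda>0$. Let $\mathcal A$ be an open set of $m\times d$ matrices containing $zu^\top$ for all $z\in U$ and $u\ne0$. Then every continuous vector field on $\mathbb R^d$ is a locally uniform limit of finite sums*
$$\sum_jc_jA_j^\top Q(A_j\theta+b_j),\qquad c_j>0,\quad A_j\in\mathcal A,\quad b_j\in\mathbb R^m. \tag{3}$$

In (3) the coefficients are positive and the output weights are tied to the input weights. The hypotheses cannot be dropped: if $Q$ is a gradient, or if $Q$ or $-Q$ is monotone, then every sum (3) has the same property.

**Theorem 3.2** (Arbitrary Dynamics in Least Squares). *Fix $k,d\ge1$ and $\beta,T,\eta>0$. Let $V$ be a continuous vector field on a closed ball $\Omega\subset\mathbb R^d$ centered at $0$. There are a finite dataset $\{(x_i,y_i)\}\subset\mathbb R^d\times\mathbb R$ and a constant $c>0$ such that GDRO, with losses $\ell_i(\theta)=\frac12(x_i^\top\theta-y_i)^2$ and the kNN graph of the $x_i$, satisfies*
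$$\sup_{\theta\in\Omega}\|g(\theta)/c-V(\theta)\|\le\eta .$$
*If $V$ is odd, the dataset and its graph can be chosen invariant under $(x,y)\mapsto(-x,y)$.*

The factor $c$ only rescales the learning rate. The theorem also holds when (1) is simulated by the forward Euler method with a sufficiently small step, since that method converges uniformly on compact sets of losses.

**Corollary 3.1** (Necessity of the Error Floor). *For all $k\ge1$ and $\beta,T>0$, there are a least-squares dataset with $d=2$ and a constant $\mu>0$ with the following property. For all sufficiently small $\alpha$ and every start in the annulus $\frac12\le\|\theta\|\le\frac32$, GDRO on the kNN graph does not converge. At every iterate and for every $\epsilon\ge0$,*
$$F_\epsilon(\theta^{(j)})-\min F_\epsilon\ge\mu/4,\qquad \mathrm{dist}\big(0,\partial F_\epsilon(\theta^{(j)})\big)\ge\mu/2 .$$

The proof of [1, Theorem 3.3] evaluates the robust gradient as $\nabla_\theta\mathcal R(\theta,p^*)$, where $p^*$ is the exact worst case at the current radius. This vector is a subgradient of $F_\epsilon$ for that radius. Its norm therefore admits no general bound that vanishes during training, however the radius is chosen at each step.

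### 3.3 The Threshold for Convergence

Enough regularization restores monotonicity, whatever the graph and stopping time.

**Theorem 3.3** (Monotonicity of the Weight Map). *There is an absolute constant $\delta>0$ such that, for every weighted graph on $n$ vertices, all $\beta,T>0$, and all $\ell,\ell'$ with $\mathrm{sd}(\ell),\mathrm{sd}(\ell')\le\delta\beta/\sqrt n$,*
$$\langle\ell'-\ell,\ P(\ell')-P(\ell)\rangle\ \ge\ \beta\,D_{KL}\big(P(\ell')\,\|\,P(\ell)\big).$$

**Theorem 3.4** (Convergence above the Threshold). *Let each $\ell_i$ be convex and $L$-smooth on $\mathbb R^d$. On a compact convex set $\Theta$, suppose that $\|\nabla\ell_i\|\le B$ and $\mathrm{sd}(\ell(\theta))\le\Delta$. Assume*
$$\beta\ge\sqrt n\,\Delta/\delta,\qquad 0<\alpha\le(2L+2B^2/\beta)^{-1}.$$
*Then, for every graph and every $T$, projected GDRO started in $\Theta$ converges to a fixed point $\theta^*$, and*
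$$\|\theta^{(j+1)}-\theta^{(j)}\|^2\le2\,\mathrm{diam}(\Theta)^2/(j+1).$$
*If the losses are $\mu$-strongly convex, then $\theta^*$ is unique and $\|\theta^{(j)}-\theta^*\|^2\le(1-\alpha\mu)^j\|\theta^{(0)}-\theta^*\|^2$.*

These bounds have no error floor and assume nothing about the accuracy of the inner maximization. Their condition on $\beta$ can be weakened by at most a constant factor.

**Theorem 3.5** (Matching Lower Bound). *There are absolute constants $c_0,n_0>0$ with the following property. Let $n=2k+1\ge n_0$ and $0<\beta\le c_0\sqrt n\,\Delta$. Take the connected graph $\Gamma_k$, the time $T=1/\beta$, and the closed unit disc $\Theta\subset\mathbb R^2$. There are strongly convex losses with Lipschitz gradients and $\mathrm{sd}(\ell(\theta))\le\Delta$ on $\Theta$ such that projected GDRO satisfies*
$$\inf_j\|\theta^{(j+1)}-\theta^{(j)}\|>0$$
*for all sufficiently small $\alpha>0$ and every $\theta^{(0)}\in\Theta\setminus\{0\}$.*

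### 3.4 Connections with Conventional DRO Methods

Suppose that a rule chooses $p$ by maximizing $\langle p,\ell\rangle$, minus a fixed penalty, over a fixed set. Adding the optimality inequalities for two loss vectors shows that the rule is monotone. This covers $f$-divergence DRO and exact maximization over $\mathcal U_\epsilon$. By Lemma 3.1, *no* fixed uncertainty set and penalty reproduce the weights of the stopped flow on $\Gamma_k$.

**Remark** (Robustness above the threshold). Apply Theorem 3.3 to $0$ and $\ell$, and put $p=P(\ell)$. By (P2), each $np_i$ is of order one, so $D_{KL}(p\|\mathbf 1/n)\gtrsim n\|p-\mathbf 1/n\|^2$. Cauchy–Schwarz then gives $\|p-\mathbf 1/n\|\lesssim1/n$. The weights thus lie in a $\chi^2$-ball of radius $O(1/n)$, the scale used for variance regularization [2], and they raise the mean loss by $O(\Delta/\sqrt n)$.

## 4 Related Work

The flow (1) builds on Fokker–Planck equations on graphs [3], and its upwind geometry is studied in [4]. GDRO [1] and its calibrated extension [5] bound the error of the inner maximization. The outer analyses of [1], of Sinha et al. [6], and of Xu and Zhu [7] for gradient flow samplers treat that error as a bias in the gradient. They give approximate stationarity when the bias is small, but do not describe the dynamics at a fixed inner budget. Zhai et al. [8] analyze general reweighting under the assumption that the weights stabilize.

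The closest precedent that we know is due to Sutskever and Tieleman [9]. They show that contrastive divergence, which also truncates a sampler, is not a gradient, and that a regularized version can cycle. Arbitrary dynamics have been realized in competition models [10] and in learning in matrix games [11]. Theorem 3.2 obtains such a conclusion for a single learner doing least squares. Chaudhari, Pranav and Moura [12] study networks of the form (3) whose activation is a gradient, and prove universality within classes of gradient fields. Theorem 3.1 treats the complementary case and reduces it to the theorem of Leshno et al. [13].

Our proofs also borrow three classical devices: the time-translation estimate of Alt and Luckhaus [14], the theory of averaged nonexpansive maps [15], and the Hopf oscillator.

## 5 Conclusion

Stopping the inner flow removes the convex structure of the outer problem, to the point that GDRO on least squares can follow any vector field. Entropy regularization of order $\sqrt n\,\Delta$ is necessary and sufficient to guarantee convergence on smooth convex losses, uniformly over graphs and stopping times. A guarantee for smaller $\beta$ must therefore use further information about the graph, the losses or $T$.

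## A Appendix

### A.1 Proof of Lemma 3.1

By symmetry, the solution of (1) is constant on each class. Denote its values by $\rho_1,\rho_2,\rho_3$, and put $x=\phi_2-\phi_1$ and $y=\phi_3-\phi_2$. Mass conservation gives $\rho_1,\rho_3\le3$ and $\rho_2\le n$. We study the losses $\Lambda E(\zeta)$ as $\Lambda\to\infty$, with $k,T,\zeta$ fixed.

**Open gate: if $\zeta_2>2|\zeta_1|$, then $Q(\Lambda\zeta)\to(1,1)$.** By (P3), $\int_0^TI=O(\Lambda)$. So at some time $t_\Lambda\le T$ we have $\rho_1x_+^2+\rho_2y_+^2=O(\Lambda)$. Since
$$x\ge\Lambda(\zeta_2-2\zeta_1)+\log(\rho_1/n),\qquad y\ge\Lambda(\zeta_2+2\zeta_1)+\log(\rho_2/3),$$
both $\rho_1(t_\Lambda)$ and $\rho_2(t_\Lambda)$ tend to zero. Thus $\langle E(\zeta),p(t_\Lambda)\rangle$ tends to the largest entry of $E(\zeta)$, which is attained only on $S_3$. The same holds at time $T$, by (P3) and boundedness of the entropy. Hence $\pi_3\to1$.

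**Closed gate: if $2\zeta_1>\zeta_2>0$, then $Q_1(\Lambda\zeta)\to1$ and $\limsup Q_2(\Lambda\zeta)\le\frac13$.** Put $\xi=3e^{-\Lambda(2\zeta_1-\zeta_2)}$, which is less than one for large $\Lambda$. While $\rho_2\ge\xi$, we have $x\le0$ and $y\ge2\Lambda\zeta_2$. During this period $S_1$ loses no mass and $\dot\rho_2\le-2\Lambda\zeta_2\rho_2$. In particular $\rho_2(T)\to0$.

If $\rho_2$ reaches $\xi$, it stays at most $\xi$, and from then on $\dot\rho_3\le\xi y_+=O(\Lambda\xi)$ by (P2). In either case $\pi_1+\pi_2\ge k/n-o(1)\ge\frac13-o(1)$, which proves the claim.

**Both signs.** The gate is open at $(0,1)$ and closed at $(20,2)$, so
$$\limsup_{\Lambda\to\infty}\ \langle z,\,Q(\Lambda(20,2))-Q(\Lambda(0,1))\rangle\le-\tfrac23 .$$
Exchanging $S_1$ and $S_3$ shows that $Q_1$ is even and $Q_2$ is odd in $\zeta_2$. The points $(20,-1)$ and $(0,-2)$ therefore give a lower limit of at least $\frac23$.

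**No potential.** Suppose that $Q=\nabla\Phi$ with $\Phi(0)=0$. Then $\Phi(\Lambda\zeta)/\Lambda=\int_0^1\langle\zeta,Q(r\Lambda\zeta)\rangle\,dr$. This tends to $\frac{11}4$ at $\zeta=(\frac34,2)$, and has upper limit at most $\frac{23}{12}$ at $\zeta=(\frac54,2)$. But $|Q_1|\le1$ forces the two quantities to differ by at most $\frac12$, which is less than $\frac{11}4-\frac{23}{12}$. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal C$ be the closure of the sums (3). It is a convex cone, invariant under translations of $\theta$. Convolve $Q$ with a smooth, compactly supported probability density. The new generators belong to $\mathcal C$, as limits of Riemann sums in $b$. If the support is small enough, the two strict signs persist, and so does a nonzero circulation around some closed polygon. We may therefore assume that $Q$ is smooth, with bounded derivatives of every order.

**Step 1: gradient fields.** For $z\in U$ and $b\in\mathbb R^m$, set $h(r)=\langle z,Q(b+rz)\rangle$. Taking $A=zu^\top$ shows that $u\,h(u^\top\theta)\in\mathcal C$ for all $u\ne0$.

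For each $j\ge1$, the number $h^{(j)}(0)$ takes both signs as $(z,b)$ varies. For $j=1$ this follows from the hypothesis. For $j\ge2$, take a nonconstant $h$. If $h^{(j)}$ did not change sign, then $h^{(j-2)}$ would be bounded and convex or concave, hence constant. Then $h$ would be a bounded nonconstant polynomial, which is impossible. Moving $b$ along $z$ places either sign at $r=0$.

We show by induction on $j\ge0$ that $\pm u(u^\top\theta)^j\in\mathcal C$ for all $u$. Given the claim for lower orders, $\mathcal C$ contains
$$\varepsilon^{-j-1}\Big[\varepsilon u\,h(\varepsilon u^\top\theta)-\sum_{i<j}\frac{h^{(i)}(0)}{i!}\,\varepsilon u(\varepsilon u^\top\theta)^i\Big],$$
which tends to $h^{(j)}(0)\,u(u^\top\theta)^j/j!$ as $\varepsilon\downarrow0$. For $j\ge1$ both signs are available. For $j=0$, choose $h(0)\neq0$ and use $\pm u$.

Powers of linear forms span the polynomials, and polynomials are dense in $C^1$ on balls. So $\mathcal C$ contains every smooth gradient field.

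**Step 2: untying the weights.** Fix $z\in U$ and $z',b\in\mathbb R^m$. Let $X(r,r')$ and $Y(r,r')$ be the inner products of $Q(b+rz+r'z')$ with $z$ and $z'$. For $u\ne0$, any $v$, and small $\varepsilon>0$, the matrix $zu^\top+\varepsilon z'v^\top$ lies in $\mathcal A$. Its generator is $uX+\varepsilon vY$, evaluated at $(u^\top\theta,\varepsilon v^\top\theta)$.

Subtract the gradient of $\theta\mapsto\int_0^{u^\top\theta}X(r,\varepsilon v^\top\theta)\,dr$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
$$v\,\gamma(u^\top\theta)\in\mathcal C,\qquad\gamma(r)=Y(r,0)-\int_0^r\partial_2X(t,0)\,dt .$$
By translation invariance, and since $v$ is arbitrary, $\mathcal C$ contains the linear span of the fields $v\,\gamma(u^\top\theta+a)$. The theorem of [13] states that the functions $\gamma(u^\top\theta+a)$ span a dense subspace of $C(\mathbb R^d)$, for locally uniform convergence, whenever $\gamma$ is continuous and not a polynomial. It remains to find such a $\gamma$.

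**Step 3: a nonpolynomial activation.** Put $W=DQ-DQ^\top$. Then $\gamma'(r)=z'^\top W(b+rz)z$, which is bounded. If $\gamma$ were always a polynomial, $\gamma'$ would always be constant. So $(\partial_zW)(b)z=0$ for all $b$ and all $z\in U$. This identity is polynomial in $z$, so it would hold for all $z\in\mathbb R^m$.

By antisymmetry, $z'^\top Wz$ would then be constant in both directions $z$ and $z'$, hence on every plane parallel to them. Apply Green's theorem to a square of side $R$ in the coordinates $(r,r')$. Since $Q$ is bounded, this constant times $R^2$ is $O(R)$, so the constant is zero. Thus $W=0$ and $Q$ is a gradient, a contradiction. ∎

### A.3 Proof of Theorem 3.2

Multiplying the data by $\sqrt\beta$ multiplies the losses by $\beta$ and preserves the graph. By (P1), we may assume $\beta=1$.

Let $U=\{z:|z_2|<|z_1|/10\}$, and let $\mathcal A$ consist of the matrices with rows $u^\top,v^\top$ such that $\|v\|<\|u\|/10$. By Lemma 3.1 and Theorem 3.1, some sum (3) approximates $V$ on $\Omega$ within $\eta/4$. Make its coefficients rational, repeat terms, and perturb so that every $v_j\ne0$. We obtain an approximation within $\eta/2$ of the form
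$$\frac1{cN}\sum_{j=1}^NA_j^\top Q(A_j\theta+b_j),\qquad c>0. \tag{4}$$

**The data.** To a term with parameters $(u,v,b)$ and a scale $R>0$, associate the following group of $2k+1$ samples.

| Class | Copies | $x$ | $y$ |
|---|---|---|---|
| $S_1$ | $k$ | $(u-v)/R$ | $-R-(b_1-b_2)/R$ |
| $S_2$ | $1$ | $u/R$ | $R-b_1/R$ |
| $S_3$ | $k$ | $(u+v)/R$ | $-R-(b_1+b_2)/R$ |

If $a_i(\theta)$ is the value of $E(A\theta+b)$ on $S_i$, the loss on that class is
$$\tfrac12R^2+a_i(\theta)+a_i(\theta)^2/(2R^2). \tag{5}$$
For term $j$, use the scale $R_j=4^j\|u_j\|R_0$.

**The graph.** The central covariate of group $j$ has norm $r_j=4^{-j}/R_0$, and the group lies within $r_j/10$ of it. So the group has diameter less than $r_j/5$ and is at distance more than $r_j/2$ from all other groups. The $k$ nearest neighbors of a sample in $S_1$ or $S_3$ are its $k-1$ copies and the central sample. The neighbors of the central sample lie in its own group. However ties are broken, the kNN graph is a disjoint union of $N$ copies of $\Gamma_k$.

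**The update.** Each group keeps total weight $1/N$. By (5), (P1) and continuity of $P$, as $R_0\to\infty$ the field $g$ converges uniformly on $\Omega$ to $c$ times (4). A large $R_0$ proves the first claim.

If $V$ is odd, add the image of each group under $x\mapsto-x$. The groups remain separated as above. The new field is $(g(\theta)-g(-\theta))/2$, which satisfies the same error bound. ∎

### A.4 Proof of Corollary 3.1

Apply the symmetric version of Theorem 3.2 on the disc of radius $2$, with $\eta=\frac1{10}$ and
$$V(\theta)=(\|\theta\|^2-1)\theta+(\theta_2,-\theta_1).$$
The radial component of $-g$ is positive for $0.5\le\|\theta\|\le0.6$ and negative for $1.4\le\|\theta\|\le1.5$. So the annulus is invariant under (2) for small $\alpha$. The angular component of $g$ has size at least $0.4c$ there, so the iterates do not converge. The $x_i$ span $\mathbb R^2$, because the values of $g$ do.

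Let $p$ maximize $\mathcal R(0,\cdot)$ over $\mathcal U_\epsilon$. The derivative at $p$ toward $\mathbf 1/n$ is nonpositive. This forces $p>0$ and
$$\beta\big[D_{KL}(p\|\mathbf 1/n)+D_{KL}(\mathbf 1/n\|p)\big]\le\max_i\ell_i(0)-\min_i\ell_i(0).$$
Hence $\min_ip_i$ has a positive lower bound independent of $\epsilon$. The function $F_\epsilon$ is even by the symmetry of the dataset, so
$$F_\epsilon(\theta)\ge\frac{\mathcal R(\theta,p)+\mathcal R(-\theta,p)}2=F_\epsilon(0)+\frac12\sum_ip_i(x_i^\top\theta)^2\ge F_\epsilon(0)+\mu\|\theta\|^2,$$
with $\mu>0$ independent of $\epsilon$. By convexity, every subgradient at $\theta$ has norm at least $\mu\|\theta\|$. Both bounds follow from $\|\theta^{(j)}\|\ge\frac12$. ∎

### A.5 Proof of Theorem 3.3

By (P1), assume that $\beta=1$ and that $\ell,\ell'$ have mean zero. Then $\|\ell\|,\|\ell'\|\le\delta$, where $\delta\le\frac14$ will be chosen small. All implicit constants are absolute. Products and functions of vectors act coordinatewise, primes refer to the solution for $\ell'$, and we use $\|\cdot\|_\infty\le\|\cdot\|$ freely. By (P2), both solutions satisfy $\|\phi\|_\infty\le\delta$ and $\|\log\rho\|_\infty\le2\delta$.

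Orient the edges. In this proof, $\nabla h=h_j-h_i$ on the edge $(i,j)$. For functions on edges, let $[\cdot,\cdot]$ be the inner product weighted by $w$, and let $|\cdot|$ be its norm. The symbol $\|\cdot\|_{L^2}$ denotes the $L^2$ norm of $|\cdot|$ in time. With the flux $J=\rho_i(\nabla\phi)_+-\rho_j(\nabla\phi)_-$, we have
$$\langle h,\dot\rho\rangle=[\nabla h,J],\qquad I\asymp|\nabla\phi|^2,\qquad|\nabla(hh')|\le\|h\|_\infty|\nabla h'|+\|h'\|_\infty|\nabla h| .$$
A bar denotes the running mean $\bar h_t=t^{-1}\int_0^th$. We use Hardy's inequalities
$$\int_0^T\bar h^2\le4\int_0^Th^2,\qquad\int_0^t\Big(\int_\tau^th\Big)^2d\tau\le4\int_0^tr^2h_r^2\,dr .$$

**Step 1: estimates for one solution.** By (P3), mass conservation, and the inequality $\rho\ell-\rho\log\rho+\rho\le e^\ell$,
$$\int_0^TI\le\sum_i(e^{\ell_i}-1-\ell_i)\le\delta^2 .$$
Let $Y^2=\sum_i\dot\rho_i^2/\rho_i$. Since $\dot\phi=-\dot\rho/\rho$, differentiating $I$ gives
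$$\dot I\le-2Y^2+\|\dot\rho/\rho\|_\infty I\le-2Y^2+2YI\le-Y^2+I^2 .$$
Therefore $\frac d{dt}\big(tIe^{-\int_0^tI}\big)\le(I-tY^2)e^{-\int_0^tI}$. Integrating, we obtain
$$\int_0^T|\nabla\phi|^2dt+\sup_{t\le T}t|\nabla\phi_t|^2+\int_0^Tt\|\dot\rho\|^2dt\lesssim\delta^2. \tag{6}$$

**Step 2: the difference of two solutions.** Put
$$u=\rho'-\rho,\qquad s=\log(\rho'/\rho),\qquad\psi=\phi'-\phi,\qquad Z=J'-J .$$
Then $s+\psi=\ell'-\ell$ is constant in time, and $\langle h,\dot u\rangle=[\nabla h,Z]$. Define
$$M=\max_{t\le T}\|s_t\|,\qquad D=\|\nabla\psi\|_{L^2},\qquad N=M+D .$$
Since $J-\nabla\phi=(\rho_i-1)(\nabla\phi)_+-(\rho_j-1)(\nabla\phi)_-$, we have $|Z-\nabla\psi|\lesssim\delta|\nabla\psi|+M|\nabla\phi|$. By (6),
$$\|Z-\nabla\psi\|_{L^2}\lesssim\delta N,\qquad\|Z\|_{L^2}\lesssim N. \tag{7}$$
Let $H=\sum_i\rho'_is_i=\sum_i\rho_i(s_ie^{s_i}-e^{s_i}+1)$. Taylor expansion gives
$$\|u-s\|\lesssim\delta M,\qquad H=\tfrac12\|s\|^2+O(\delta M^2). \tag{8}$$
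Differentiating $H$ and using mass conservation gives, with $f(s)=e^s-1-s$,
$$H_t+X_t=\int_0^t\langle s,\dot u\rangle,\qquad\text{where } X_t=\int_0^t\langle f(s),\dot\rho\rangle. \tag{9}$$
The main task is to bound $X$ uniformly in $T$ and the graph. We do this by comparing $s$ with its running mean.

**Step 3: regularity in time.** Let $q=s-\bar s=\bar\psi-\psi$, so that $\frac d{dt}\bar s=q/t$. We claim that
$$\int_0^T\|q_t\|^2\,\frac{dt}t\lesssim N^2. \tag{10}$$
For $\tau<t$, write $u_t-u_\tau=\rho_t(e^{s_t}-e^{s_\tau})+(\rho_t-\rho_\tau)(e^{s_\tau}-1)$. Pairing with $s_t-s_\tau$ and using Young's inequality gives
$$\|s_t-s_\tau\|^2\lesssim|\langle s_t-s_\tau,u_t-u_\tau\rangle|+M^2\|\rho_t-\rho_\tau\|^2 .$$
The inner product equals $[\nabla\psi_\tau-\nabla\psi_t,\int_\tau^tZ]$. Average over $\tau\in(0,t)$, and apply Jensen's inequality and the second Hardy inequality:
$$\frac{\|q_t\|^2}t\lesssim\Big(\overline{|\nabla\psi|}_t+|\nabla\psi_t|\Big)\overline{|Z|}_t+\frac{M^2}{t^2}\int_0^tr^2\|\dot\rho_r\|^2dr .$$
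The first term integrates to $O(DN)$, by the first Hardy inequality and (7). The second integrates to $O(\delta^2M^2)$, by Fubini and (6). This proves (10).

**Step 4: $|X_b|\lesssim\delta N^2$ for every $b\le T$.** We have $\|f(s)-f(\bar s)\|\lesssim M\|q\|$. By Cauchy–Schwarz, (6) and (10), replacing $f(s)$ with $f(\bar s)$ changes $X_b$ by $O(\delta N^2)$. Since $\bar s_t\to0$ as $t\downarrow0$, integration by parts gives
$$\int_0^b\langle f(\bar s),\dot\rho\rangle\,dt=\int_0^b\big\langle(e^{\bar s_t}-1)q_t,\ \rho_b-\rho_t\big\rangle\frac{dt}t .$$
Now replace $e^{\bar s}-1$ with $e^s-1=u/\rho$. As $\|\rho_b-\rho_t\|_\infty\lesssim\delta$, the error is $O(\delta N^2)$ by (10). Setting $\chi_t=\rho_b/\rho_t-1=e^{\phi_t-\phi_b}-1$, what remains is
$$\int_0^b\langle u_t,q_t\chi_t\rangle\frac{dt}t=\int_0^b[\nabla(q_t\chi_t),\bar Z_t]\,dt. \tag{11}$$
On $(0,b)$ we have $\|\chi\|_\infty\lesssim\delta$ and $\|q\|_\infty\le2M$. Hardy's inequality gives $\|\nabla q\|_{L^2}\le3D$ and $\|\bar Z\|_{L^2}\lesssim N$. By (6),
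$$\|\nabla\chi\|_{L^2}^2\lesssim\int_0^b|\nabla\phi|^2+b|\nabla\phi_b|^2\lesssim\delta^2 .$$
The product rule and Cauchy–Schwarz now bound (11) by $O(\delta N^2)$.

**Step 5: $N\lesssim D$.** Choose $\tau\in[0,T]$ with $T|\nabla\psi_\tau|^2\le D^2$. For every $t\in[0,T]$, identity (9) gives
$$H_t-H_\tau-\langle s_\tau,u_t-u_\tau\rangle=\int_\tau^t[\nabla\psi_\tau-\nabla\psi_r,Z_r]\,dr-X_t+X_\tau .$$
By (8), the left side is $\frac12\|s_t-s_\tau\|^2+O(\delta M^2)$. By (7) and Step 4, the right side is $O(DN+\delta N^2)$. This applies in particular at $t=0$, where $s_0=0$, so the triangle inequality gives $M^2\lesssim DN+\delta N^2$. Hence $N^2\lesssim DN+\delta N^2$, and $N\lesssim D$ once $\delta$ is small enough.

**Step 6: conclusion.** By (7), (9) and Steps 4 and 5,
$$\langle\ell'-\ell,u_T\rangle=\int_0^T\langle s+\psi,\dot u\rangle=H_T+X_T+\int_0^T[\nabla\psi,Z]=H_T+(1+O(\delta))D^2 .$$
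For a small absolute $\delta$, this is at least $H_T$. Dividing by $n$ proves the theorem. ∎

### A.6 Proof of Theorem 3.4

Take $\theta,\theta'\in\Theta$, with losses $\ell,\ell'$ and weights $p,p'$. Put $h=\theta'-\theta$ and $d_i=\nabla\ell_i(\theta')-\nabla\ell_i(\theta)$. Convexity and smoothness give
$$\langle\nabla\ell_i(\theta'),h\rangle\ge\ell'_i-\ell_i+\frac{\|d_i\|^2}{2L},\qquad\langle\nabla\ell_i(\theta),h\rangle\le\ell_i'-\ell_i .$$
Weight these inequalities by $p_i'$ and $p_i$ respectively, and subtract. Theorem 3.3 and Pinsker's inequality yield
$$\langle g(\theta')-g(\theta),h\rangle\ge\frac\beta2\|p'-p\|_1^2+\frac1{2L}\sum_ip_i'\|d_i\|^2 .$$
Also $\|g(\theta')-g(\theta)\|\le B\|p'-p\|_1+(\sum_ip'_i\|d_i\|^2)^{1/2}$. By Cauchy–Schwarz and the bound on $\alpha$,
$$\alpha\|g(\theta')-g(\theta)\|^2\le\langle g(\theta')-g(\theta),h\rangle. \tag{12}$$

Thus $\mathrm{id}-\alpha g$ is firmly nonexpansive on $\Theta$, as is the projection. Their composition has a fixed point by Brouwer's theorem. For any fixed point $\theta^*$, adding the two inequalities of firm nonexpansiveness gives
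$$\|\theta^{(j+1)}-\theta^*\|^2\le\|\theta^{(j)}-\theta^*\|^2-\tfrac12\|\theta^{(j+1)}-\theta^{(j)}\|^2 .$$
The step lengths are nonincreasing, so summation gives the stated rate. Every limit point of the iterates is therefore fixed, and the last inequality forces convergence to it.

With $\mu$-strong convexity, the same weighting argument gives $\langle g(\theta')-g(\theta),h\rangle\ge\mu\|h\|^2$. Together with (12), this shows that each step contracts squared distances by the factor $1-\alpha\mu$. ∎

### A.7 Proof of Theorem 3.5

By (P1), the response $Q$ is that of time $1$. We use $\rho_1,\rho_2,\rho_3,x,y$ as in A.1.

**Step 1: derivative bounds uniform in $k$.** With $r_i=\log\rho_i$, we have
$$x=\zeta_2-2\zeta_1+r_1-r_2,\qquad y=\zeta_2+2\zeta_1+r_2-r_3 .$$
While $x,y\ge0$, the flow is
$$\dot r_1=-x,\qquad\dot r_2=k(x-y+f_1),\qquad\dot r_3=y+f_2,\qquad r(0)=0, \tag{13}$$
where $f_1=(e^{r_1-r_2}-1)x$ and $f_2=(e^{r_2-r_3}-1)y$. This system implies
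$$\dot x=ky-(1+ke^{r_1-r_2})x,\qquad\dot y=ke^{r_1-r_2}x-(k+e^{r_2-r_3})y .$$
Positivity of $x$ and $y$ is thus preserved, and (13) describes the flow whenever $\zeta_2>2|\zeta_1|$.

Consider (13) on $[0,1]$ for complex $\zeta$, first with $f_1,f_2$ regarded as given functions. Then
$$r_2(t)=\int_0^tke^{-2k(t-\tau)}(r_1+r_3-4\zeta_1+f_1)\,d\tau ,$$
and the kernel has mass at most $\frac12$. Grönwall's inequality gives $\sup\|r\|\lesssim\|\zeta\|+\sup\|f\|$, uniformly in $k$.

The actual $f_1,f_2$ vanish to second order in $(r,\zeta)$. So for $\zeta$ in a complex ball of absolute radius, solving the linear system with these forcing terms is a contraction on a small ball of $C([0,1],\mathbb C^3)$. Its fixed point is bounded and holomorphic in $\zeta$. By Cauchy's estimates, the $\zeta$-derivatives of $\rho(1)$ of order at most three are bounded by an absolute constant on a smaller ball.

**Step 2: the Jacobian of the response.** To first order in $\zeta$,
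$$x=\zeta_2e^{-t}-2\zeta_1e^{-nt},\qquad y=\zeta_2e^{-t}+2\zeta_1e^{-nt},\qquad r_2=-\frac{4k}n\zeta_1(1-e^{-nt}),$$
$$r_1=-\zeta_2(1-e^{-t})+\frac{2\zeta_1}n(1-e^{-nt}),\qquad r_3=\zeta_2(1-e^{-t})+\frac{2\zeta_1}n(1-e^{-nt}).$$
The difference $m=\rho_3-\rho_1$ satisfies $\dot m=e^{r_1}x+e^{r_2}y$. Expanding, we get
$$\dot m+m=2\zeta_2+r_1x+r_2y+\tfrac12(r_3^2-r_1^2)+O(\|\zeta\|^3).$$
On the right side, the coefficient of $\zeta_1$ is zero, and the coefficient of $\zeta_1\zeta_2$ is $-2e^{-t}+O(e^{-nt}+1/n)$. So at $\zeta=0$,
$$\partial_1m(1)=0,\qquad\partial_1\partial_2m(1)=-2/e+O(1/n).$$

Let $b=(0,a)$ with $a>0$ small. Near $b$, the response is smooth, with $Q_1=1-2\rho_2(1)/n$ and $Q_2=km(1)/n$. For $n$ above and $a$ below suitable absolute constants, the matrix $M=DQ(b)$ therefore satisfies
$$|M_{11}|,|M_{12}|\le C/n,\qquad M_{21}\le-a/4,\qquad|M_{22}|\le C,$$
with an absolute $C\ge1$. Take $a=12C/\sqrt n$ and $z=(1,a/(8C))$. Then $M\ne M^\top$ and
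$$z^\top Mz\le\frac{2C}n-\frac{a^2}{64C}<0 .$$

**Step 3: the losses.** Rescale $z$ so that $z^\top Mz=-1$. Choose $z'\neq0$ with $z^\top(M+M^\top)z'=0$. The vectors $z,z'$ are independent and $M$ is not symmetric, so we can scale $z'$ to obtain $z^\top Mz'=1=-z'^\top Mz$. Put $\sigma=z'^\top Mz'$. For small $\kappa>0$, let $A$ have columns $z$ and $\kappa z'$, so that
$$A^\top MA=\begin{pmatrix}-1&\kappa\\-\kappa&\kappa^2\sigma\end{pmatrix}.$$
Let $\Psi$ be a function with gradient
$$\nabla\Psi(\theta)=\kappa\min(\|\theta\|^2,4)\,\theta+\big((1-\tfrac\kappa2)\theta_1,\ (\tfrac\kappa4-\kappa^2\sigma)\theta_2\big).$$
For small $\kappa$, it is strongly convex with Lipschitz gradient. Fix such a $\kappa$, and for $h>0$ define
$$\ell(\theta)=\beta\Big[E(b+hA\theta)+\big(h^2\Psi(\theta)-h\langle A^\top Q(b),\theta\rangle\big)\mathbf 1\Big].$$
Each loss is $\beta h^2\Psi$ plus an affine function. For small $h$, we have $\mathrm{sd}(\ell(\theta))\le2a\beta$ on $\Theta$, which is at most $\Delta$ if $c_0=1/(24C)$.

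By (P1),
$$g(\theta)=\beta\big[hA^\top(Q(b+hA\theta)-Q(b))+h^2\nabla\Psi(\theta)\big].$$
Thus $g(0)=0$. As $h\to0$, the field $g/(\beta h^2\kappa)$ converges in $C^1(\Theta)$ to
$$g_0(\theta)=\|\theta\|^2\theta+\big(\theta_2-\tfrac12\theta_1,\ \tfrac14\theta_2-\theta_1\big).$$

**Step 4: perpetual rotation.** The field $g_0$ has three properties:

1. $\langle g_0(\theta),\theta\rangle\ge\frac12$ on the unit circle.
2. $\langle g_0(\theta),(\theta_2,-\theta_1)\rangle\ge\frac58\|\theta\|^2$.
3. $Dg_0(0)$ has nonreal eigenvalues with negative real part.

Fix $h$ so small that $g$ has the same properties, with other positive constants. By the first, $\mathrm{id}-\alpha g$ maps $\Theta$ into itself for small $\alpha$, so the projection is inactive. By the third, there is a norm $\|\cdot\|_*$ in which $\mathrm{id}-\alpha Dg(0)$ is strictly expanding for every $\alpha>0$. Hence a step does not decrease $\|\theta\|_*$ when $\|\theta\|_*\le r_0$, for some $r_0>0$.

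For small $\alpha$, no step reduces this norm by more than half, since $g$ is Lipschitz and $g(0)=0$. Therefore
$$\|\theta^{(j)}\|_*\ge\min\big(\|\theta^{(0)}\|_*,\,r_0/2\big)\quad\text{for all }j .$$
The second property now bounds the step lengths away from zero. ∎

### A.8 Limitations

Both lower bounds are worst-case constructions. Theorem 3.2 uses repeated samples, large labels and a disconnected kNN graph, and it gives no bound on the sample size. Theorem 3.5 uses a vertex of high degree and the time $T=1/\beta$, and we do not determine the threshold for graphs of bounded degree. Theorems 3.3–3.5 concern the exact flow (1). The limit in Theorem 3.4 is a fixed point of the algorithm, and we do not claim that it minimizes any $F_\epsilon$.
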